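\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[a4paper,margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Income Effects and the Core of a Finite Economy\\
with a Social Division of Labour}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask for how many population sizes an economy of specialised consumer-producers has a nonempty Core. We study the replicas of an economy with finitely many types, in which preferences are smooth and strictly convex, all goods are indispensable, and departures from full specialisation have a first-order cost. The answer turns on income effects: small transfers between types can round the demand for each profession to a whole number of workers.

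First, take a regular equilibrium of the continuum economy at which each good is produced by one type only, the free occupational shares and $1$ are rationally independent, and transfers can move these shares in every direction. The sizes that admit a nearby Core allocation have a positive density, which we compute from the Voronoi cell of a lattice of net trades. For suitable CES preferences there is an open set of technologies for which every large replica has a nonempty Core, although for almost all of them no replica has a competitive equilibrium.

Second, for almost every technology and every equilibrium, the number of such sizes up to $N$ is either bounded or equal to $N^{\beta+o(1)}$. We determine which case occurs and give $\beta$ explicitly. The results also hold for the Structured Core.
\end{abstract}

\begin{description}
\item[Keywords:] Social division of labour; Core of an economy; Replica economy; Income effects; Diophantine approximation.
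\item[JEL classification:] C71, D51
\end{description}

\section{Specialisation and the size of the population}

\citet[Book I, Chapter 3]{Smith} observed that a village cannot keep a porter in employment. A version of this difficulty survives in markets of any size. Specialists come in whole numbers, and the demand for their output will rarely match the output of a whole number of them.

A continuum of agents removes the difficulty. Building on the consumer-producers of \citet{YangNg} and \citet{Yang}, \citet{Gilles} studies continuum economies with Increasing Returns to Specialisation (IRSpec). He identifies the competitive equilibria with the Core, and also with a \emph{Structured Core} in which only alliances of fully specialised guilds may block. However, if agents of one type divide themselves between professions, the equilibrium proportions are typically irrational, and no finite population can reproduce them. This raises the question of the present paper. \emph{For how many population sizes is there a division of labour that no coalition can improve upon?}

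The established response to non-convexity is to weaken the Core. Approximate cores of large economies are nonempty under broad conditions \citep{ShapleyShubik,HSZ,Wooders,ShubikWooders,KW}. Limit theorems, from \citet{DebreuScarf} to the recent work of \citet{LT} on coalition production, relate Core allocations to equilibria. These results do not say how often the exact Core of a non-convex economy is nonempty, and we know of no published result that counts these population sizes.

We find that the count is governed by \emph{income effects}. In the $n$-fold replica, coalitions may tolerate transfers between types of order $1/n$ per head. In total such transfers are comparable to one person's income. If the types spend marginal income differently, the transfers can therefore move the demand for a profession to the nearest whole number of workers. This mechanism is absent when all agents have the same homothetic preferences.

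We assume smooth preferences, indispensable goods, and a first-order cost of incomplete specialisation. Theorem \ref{thm:window} concerns regular equilibria at which each good is produced by one type and transfers can move the occupational shares in every direction. For rationally independent shares, it identifies the sizes with a nearby Core allocation as the visits of a torus rotation to an explicit convex window, apart from visits close to its boundary. The window can cover the torus. This gives a robust class of economies in which every large replica has a nonempty Core while, almost always, none has a competitive equilibrium.

Theorem \ref{thm:count} covers all equilibria of almost every technology and gives the exact growth exponent of the number of such sizes. As an illustration, take two types with Cobb--Douglas preferences over $\ell\geqslant3$ goods, and an equilibrium at which each good is produced by one type. For almost every technology the count up to $N$ is $N^{o(1)}$ if the two types have the same tastes. It is $N^{1/(\ell-2)+o(1)}$ if their tastes differ at all.

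Our proofs use the separation argument of \citet{DebreuScarf} and the combination of curvature and regularity by which \citet{Debreu} obtained the rate $1/n$; see also \citet{Anderson}. Selecting a population size that does at least as well per head as all smaller sizes is a familiar device from symmetric games. The number-theoretic tools are classical. In the language of \citet{ABRS}, coalitions with equally many members of each type place the matrix of net trades in a rational pencil, although we do not use their theorems.

\subsection*{Outline of the paper}

Section 2 sets up the model. Section 3 describes the income effects, states the density theorem and works out an example. Section 4 states the general counting theorem. The proofs are in the appendices.

\section{Finite economies with a social division of labour}

\subsection{Consumer-producers}

There are $\ell\geqslant2$ goods and $m\geqslant1$ types. We write $e_k$ for the $k$-th unit bundle and $e=\sum_ke_k$. Type $i$ has a utility function $u_i$ and a production set $\mathcal P_i\subset\R^\ell$. It also has a set $\mathcal Q_i=\{z_i^1,\dots,z_i^\ell\}$ of \emph{full specialisation plans}, where coordinate $k$ of $z_i^k$ is positive and the other coordinates are nonpositive. Put $I_i(p)=\max_kp\cdot z_i^k$.

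\begin{axiom}\label{ax}
Every type $i$ has the following properties.
\begin{enumerate}
\item[(i)] The function $u_i\colon\R^\ell_+\to\R_+$ is continuous and vanishes on the boundary. On the interior it is $C^\infty$, $\nabla u_i\gg0$, and its Hessian is negative definite on $(\nabla u_i)^\perp$.
\item[(ii)] The set $\mathcal P_i$ is closed and comprehensive, contains $0$, and satisfies IRSpec, that is, $\mathcal Q_i\subset\mathcal P_i\subset\Conv\mathcal Q_i-\R^\ell_+$. Moreover, $\Conv\mathcal Q_i$ contains a strictly positive vector.
\item[(iii)] For each $p\gg0$ there is $\kappa>0$ with $I_i(p)-p\cdot y\geqslant\kappa\dist(y,\mathcal Q_i)$ for all $y\in\mathcal P_i$.
\end{enumerate}
\end{axiom}

Part (i) covers Cobb--Douglas preferences and CES preferences with elasticity below one. It makes the demand function $\xi_i(p,w)$ and the expenditure function $E_i(p,u)$ smooth \citep{MasColell}.

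Part (iii) says that incomplete specialisation has a first-order cost. Some strictness is needed, since IRSpec alone allows convex production sets. The condition holds for $\mathcal P_i=(\mathcal Q_i\cup\{0\})-\R^\ell_+$. It also holds if a unit of time is divided among the goods and each output is proportional to a fixed power, greater than one, of the time spent on it.

\subsection{Replicas, equilibria and guilds}

The \emph{replica} $\E_n$ has $n$ agents of each type. An allocation $(f,g)$ gives each agent $a$ of type $i$ a bundle $f(a)\in\R^\ell_+$ and a plan $g(a)\in\mathcal P_i$. It is feasible if $\sum f\leqslant\sum g$. Its \emph{profile} lists the mean consumption of each type.

\begin{definition}
A nonempty coalition \textbf{improves upon} an allocation if it can make all its members strictly better off out of its own production. The \textbf{Core} $\mathcal C(\E_n)$ consists of the feasible allocations that no coalition improves upon. The \textbf{Structured Core} $\mathcal C^S(\E_n)\supset\mathcal C(\E_n)$ consists of the feasible allocations that no coalition improves upon using full specialisation plans only.
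\end{definition}

\citet{Gilles} also requires a structured coalition to contain producers of every good. Under Axiom \ref{ax}(i) this holds automatically for an improving coalition.

An \emph{equilibrium} always means a competitive equilibrium of the continuum economy with equal masses of all types, unless a replica is named. It consists of a price vector $p\gg0$ with $p_\ell=1$, incomes $w_i=I_i(p)$, bundles $x_i=\xi_i(p,w_i)$, and shares $s_{ik}\geqslant0$ with $\sum_ks_{ik}=1$ and $\sum_ix_i=\sum_{i,k}s_{ik}z_i^k$. A share $s_{ik}$ may be positive only if $p\cdot z_i^k=w_i$. We call each pair $(i,k)$ with $p\cdot z_i^k=w_i$ a \emph{guild}, and write
\[
K=\text{the number of guilds},\qquad r=K-m,\qquad d=\ell-1-r .
\]
Choose one base guild for each type, with plan $\bar z_i$. Let $s\in\R^r$ list the shares of the other guilds, and let $D$ be the $\ell\times r$ matrix with the corresponding columns $z_i^k-\bar z_i$. Market clearing reads $\sum_ix_i=\sum_i\bar z_i+Ds$. Thus $(p,w,s)$ is a zero of
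\begin{equation}\label{eq:G}
G(p',w',s')=\Big(\big(p'\cdot z_i^k-w_i'\big)_{\text{guilds }(i,k)},\ \Big[\sum_i\big(\xi_i(p',w_i')-\bar z_i\big)-Ds'\Big]_{-\ell}\Big),
\end{equation}
where $p'_\ell=1$ and $[\cdot]_{-\ell}$ omits the last coordinate.

\begin{definition}
An equilibrium is \textbf{regular} if every guild has a positive share and the derivative of $G$ at $(p,w,s)$ is invertible.
\end{definition}

At a regular equilibrium the columns of $D$ are independent vectors in $p^\perp$. Since every good is produced, $\max\{m,\ell\}\leqslant K\leqslant m+\ell-1$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every sequence of Structured Core allocations with $n\to\infty$ has a subsequence along which the profiles converge to the profile $x=(x_i)$ of an equilibrium, and the lowest utility in each type $i$ converges to $u_i(x_i)$.
\item[(b)] The profile of a regular equilibrium has a closed neighbourhood that contains the profile of no other equilibrium. If all equilibria are regular, they are finite in number.
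\item[(c)] At every equilibrium the net trades $z_i^k-x_i$ of the guilds span $p^\perp$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:basic}.

\begin{definition}
Fix a regular equilibrium and a neighbourhood as in Lemma \ref{lem:basic}(b). The set $\N$ of \textbf{stable sizes} consists of those $n$ for which $\mathcal C(\E_n)$ contains an allocation with profile in that neighbourhood. The set $\N^S\supset\N$ is defined in the same way from $\mathcal C^S(\E_n)$.
\end{definition}

By Lemma \ref{lem:basic}, the choice of neighbourhood affects only finitely many $n$. If all equilibria are regular, a large replica has a nonempty Core exactly when its size is stable for one of them. An equilibrium with $r=0$ is a competitive equilibrium of every replica, so all sizes are stable. Our subject is the case $r\geqslant1$.

\section{Income effects and the Core}

\paragraph{Transfers and guild shares.}
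Fix a regular equilibrium. Let $t_i=\bar z_i-x_i$, so that $\sum_it_i=-Ds$. Let $\mu_i=\partial_w\xi_i(p,w_i)$ be the marginal propensities to consume. We use the matrices
\[
T=(t_2,\dots,t_m),\qquad Y=(\mu_2-\mu_1,\dots,\mu_m-\mu_1),\qquad M=\sum_iM_i,
\]
where $M_i=-\nabla_p^2E_i(p,u_i(x_i))$ is the negative of the Slutsky matrix of type $i$. All their columns lie in $p^\perp$, and each $M_i$ is positive definite on $p^\perp$. The number $\rho=\operatorname{rank}Y$ measures the diversity of income effects.

The space $\Pi=\{\pi\in p^\perp\mid D^\top\pi=0\}$ has dimension $d$. For $\pi\in\Pi$, levy the lump-sum tax $\pi\cdot t_i$ on type $i$. These taxes sum to zero. For small $\pi$, the equation $G=((\pi\cdot t_i)_{(i,k)},0)$ has a smooth local solution $(p^\pi,w^\pi,s^\pi)$. By Walras' law it is an equilibrium with transfers, with bundles $x_i^\pi=\xi_i(p^\pi,w_i^\pi)$. Let $J\colon\Pi\to\R^r$ be the derivative of $\pi\mapsto s^\pi$ at $0$.

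Differentiating the first block of \eqref{eq:G} gives $D^\top\dot p=0$ and $\dot w_i-\dot p\cdot x_i=(\dot p-\pi)\cdot t_i$. Insert this in the Slutsky equation and replace $\dot p$ by its projection on $p^\perp$. We find that $\dot s=J\pi$ is determined by
\begin{equation}\label{eq:lin}
D\dot s=-M\dot p+YT^\top(\dot p-\pi),\qquad\dot p\in\Pi .
\end{equation}
The derivative of $G$ is invertible exactly when \eqref{eq:lin} with $\pi=0$ has only the zero solution.

\subsection{The density of stable sizes}

Suppose that $K=\ell$, so that each good is produced by one type. Then $d=m-1$. By Lemma \ref{lem:basic}(c), $T^\top$ maps $\Pi$ bijectively onto $\R^{m-1}$, so the taxes above comprise all balanced transfers between types. For $h\in\Z^{m-1}$, define $\zeta_h\in\Pi$ by
\[
\pi\cdot M\zeta_h=\pi\cdot Th\qquad\text{for all }\pi\in\Pi .
\]
The vectors $\zeta_h$ form a lattice in $\Pi$. Its Voronoi cell for the inner product given by $M$ is
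\[
\mathcal V=\{\pi\in\Pi\mid\pi\cdot Th\leqslant\tfrac12\,\zeta_h\cdot M\zeta_h\text{ for all }h\in\Z^{m-1}\}.
\]
The vector $h$ describes a coalition's excess of members of types $2,\dots,m$ over type $1$. The left side represents the taxes that such a coalition escapes, and the right side the cost of its unbalanced composition. We call the compact, convex and symmetric set $\Omega=J\mathcal V$ the \emph{window}.

\begin{theorem}[Density of stable sizes]\label{thm:window}
Assume Axiom \ref{ax}. Consider a regular equilibrium with $K=\ell>m$ at which $J$ is onto. Let $0<\eta<1$.
\begin{enumerate}
\item[(a)] Every sufficiently large $n$ with $ns\in(1-\eta)\Omega+\Z^r$ belongs to $\N$.
\item[(b)] Suppose that $1,s_1,\dots,s_r$ are linearly independent over $\mathbb Q$. Then every sufficiently large $n\in\N^S$ satisfies $ns\in(1+\eta)\Omega+\Z^r$. The sets $\N$ and $\N^S$ have the same positive natural density, namely the volume of the image of $\Omega$ in $\R^r/\Z^r$.
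\end{enumerate}
\end{theorem}

Theorem \ref{thm:window} is proved in Appendix \ref{app:window}.

\subsection{A Core without competitive equilibria}

Take two types and three goods, with no inputs. A specialist of type $1$ produces $1$, $1$ or $\frac12$ units of goods $1$, $2$ or $3$, respectively. For type $2$ the quantities are $\frac12$, $\frac12$ and $1$. Both types have CES preferences with elasticity $\vartheta\in(0,1]$. At the prices $e$, type $i$ has budget shares $x_i=(\frac12-\gamma_i,\gamma_i,\frac12)$, where $0<\gamma_1<\gamma_2<\frac12$.

Goods $1$ and $2$ must both be produced, so $p_1=p_2$ in equilibrium. The demand for good $3$ relative to goods $1$ and $2$ together is then $(p_1/p_3)^\vartheta$. The relative supply is at least one if $p_3>p_1$ and at most one if $p_3<p_1$. Hence the equilibrium is unique and $p=e$. Type $2$ produces good $3$. A share $s=\gamma_1+\gamma_2$ of type $1$ produces good $2$, and the rest produce good $1$.

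Here $D=e_2-e_1$, $Y=(\gamma_2-\gamma_1)D$ and $M_i=\vartheta(\operatorname{diag}x_i-x_ix_i^\top)$. The line $\Pi$ is spanned by $\pi_0=e_3-e/3$, with $\pi_0\cdot t_2=\frac12$ and $\pi_0\cdot M\pi_0=\vartheta/2$. Multiplying \eqref{eq:lin} by $\pi_0$ gives $\dot p=0$. So the equilibrium is regular and $J\pi_0=-(\gamma_2-\gamma_1)/2$. Since $\zeta_h=h\pi_0/\vartheta$, the window is an interval of length $(\gamma_2-\gamma_1)/(2\vartheta)$.

If $\gamma_1+\gamma_2$ is irrational, the sizes with a nonempty Core therefore have density
\[
\min\Big\{1,\ \frac{\gamma_2-\gamma_1}{2\vartheta}\Big\}.
\]
Yet no replica has a competitive equilibrium. By Axiom \ref{ax}(iii), such an equilibrium would be fully specialised and would make $s$ rational.

Call the list $z=(z_i^k)\in\R^{m\ell^2}$ the \emph{technology}. ``Almost every'' refers to Lebesgue measure on the technologies allowed by Axiom \ref{ax}.

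\begin{corollary}\label{cor:robust}
Take the preferences above with $2\vartheta<\gamma_2-\gamma_1$. There is a nonempty open set of technologies for which, under Axiom \ref{ax}, every sufficiently large replica has a nonempty Core. For almost every technology in this set, no replica has a competitive equilibrium.
\end{corollary}

\section{Counting the stable sizes}

Two things can make stable sizes rarer. Income effects may move the shares in fewer than $r$ directions. Also, if $K>\ell$, coalitions of unequal composition can almost balance their trades, so they tolerate only smaller transfers. The next theorem measures both effects.

\begin{theorem}[Number of stable sizes]\label{thm:count}
Fix utility functions satisfying Axiom \ref{ax}(i). The following holds for almost every technology and all corresponding production sets satisfying Axiom \ref{ax}. Every equilibrium is regular. At every equilibrium with $r\geqslant1$:
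\begin{enumerate}
\item[(a)] If $r(K-\ell)\leqslant d$, then $\N$ is infinite, and each of $\N$ and $\N^S$ has $N^{\beta+o(1)}$ elements in $\{1,\dots,N\}$, where
\[
\beta=\min\{r,d,\rho\}\,\Big(\frac1r-\frac{K-\ell}{d}\Big)
\]
if $d\geqslant1$, and $\beta=0$ if $d=0$.
\item[(b)] If $r(K-\ell)>d$, then $\N$ and $\N^S$ are finite.
\end{enumerate}
\end{theorem}

For any such utility functions, every $K$ from $\max\{m,\ell\}$ to $m+\ell-1$ occurs on an open set of technologies (Lemma \ref{lem:generic}). Technologies without inputs form a null set, so Theorem \ref{thm:count} says nothing about them. Theorem \ref{thm:window} has no such restriction.

Common homothetic preferences give $\rho=0$ and hence $\beta=0$. Two types with different Cobb--Douglas preferences have $\rho=1$. With $K=\ell\geqslant3$ they have $r=\ell-2$ and $d=1$, which gives the exponent $1/(\ell-2)$ of the introduction.

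\begin{corollary}\label{cor:density}
Under Axiom \ref{ax}, for almost every technology and every equilibrium, $\N$ and $\N^S$ have the same natural density. It is positive if and only if either $K=m$, or $K=\ell$ and $\rho\geqslant\ell-m$.
\end{corollary}

Theorem \ref{thm:count} and both corollaries are proved in Appendix \ref{app:count}.

\appendix
\section*{Appendices: Proofs of the main theorems}

The positive constants $C$ and $\kappa$ do not depend on the population size and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the distance to the nearest integer point, and $\one=(1,\dots,1)\in\R^m$. In a sum over agents $a$, the index $i$ is the type of $a$.

We often use the following consequence of Taylor's theorem. Let $q$ agents hold bundles supported by a common price vector $p'$, with bundles and prices in a fixed compact subset of $\R^\ell_{++}$. Adding $W/q$ to each bundle makes them all strictly better off whenever
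\begin{equation}\label{eq:share}
p'\cdot W>C|W|^2/q .
\end{equation}
For large $C$ this inequality forces $W/q$ to be small, so the new bundles are positive.

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

\paragraph{(a)}
Feasibility bounds the mean consumption and mean production of each type. Pass to a subsequence on which they converge to $x_i$ and $y_i\in\Conv\mathcal Q_i-\R^\ell_+$. By quasi-concavity and monotonicity, the $q$-th lowest utility in type $i$ is at most the utility of $n/(n-q+1)$ times its mean consumption. By a diagonal argument we may assume that it converges, for each fixed $q$, to some $\upsilon_i(q)\leqslant u_i(x_i)$. Put $\upsilon_i=\sup_q\upsilon_i(q)$ and
\[
\Gamma_i=\{x'\mid u_i(x')>\upsilon_i\}-\Conv\mathcal Q_i .
\]
Suppose that $0\in\Conv\bigcup_i\Gamma_i$. Then $\sum_{i,k}\theta_{ik}(x_i'-z_i^k)=0$ for some weights $\theta_{ik}\geqslant0$, not all zero, and bundles with $u_i(x_i')>\upsilon_i$. The preferred sets are open, so the weights may be taken rational and then integral. A coalition of fixed size, drawn from the worst-off agents of each type, now improves with specialised plans for large $n$. This is impossible.

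Separation gives $p\neq0$ such that $u_i(x')>\upsilon_i$ implies $p\cdot x'\geqslant I_i(p)$. Monotonicity gives $p\geqslant0$, and so $I_i(p)>0$. Small positive bundles then show that $\upsilon_i>0$, whence $x_i\gg0$. By continuity $p\cdot x_i\geqslant I_i(p)\geqslant p\cdot y_i$, and feasibility forces equality. Thus $u_i(x_i)=\upsilon_i$, and $x_i$ minimises expenditure at that utility. It follows that $p\gg0$, that $\sum x_i=\sum y_i$, and that $y_i$ is a convex combination of income-maximising plans in $\mathcal Q_i$. After normalising $p$ we have an equilibrium.

Suppose that $\upsilon_i(1)<\upsilon_i$ for some $i$. Choose $\delta>0$ with $u_i(x_i-\delta e)>\upsilon_i(1)$. Take the $q$ worst-off agents of each type and assign them to guilds in numbers within one of $q$ times the equilibrium shares. They produce $q\sum_{i'}x_{i'}+b$, where $p\cdot b=0$ and $|b|\leqslant C$. Give $x_i-\delta e$ to the worst-off agent of type $i$. Give the others their equilibrium bundles and equal parts of $b+\delta e$. For a fixed large $q$, \eqref{eq:share} shows that this coalition improves for all large $n$, a contradiction.

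\paragraph{(b)}
If equilibrium profiles converge to that of a regular equilibrium, then so do their prices, which are normalised gradients of $u_1$. Eventually their guilds are among those of the limit. Their shares converge because $D$ is injective, so eventually the guilds are the same. These equilibria are then zeros of $G$ near $(p,w,s)$ and must coincide with it.

The set of equilibria is compact. Indeed, $x_i$ is bounded and is at least as good as a fixed positive vector in $\Conv\mathcal Q_i$, so it stays in a compact subset of $\R^\ell_{++}$. This gives finiteness.

\paragraph{(c)}
Let $\pi$ be orthogonal to all these net trades. After subtracting a multiple of $p$, we have $\pi\geqslant0$ and $\pi_k=0$ for some $k$. Some guild $(i,k)$ produces good $k$, and every other coordinate of $z_i^k-x_i$ is negative. Hence $\pi=0$. \qed

\section{Two estimates for improving coalitions}\label{app:est}

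Fix a regular equilibrium with $r\geqslant1$. For $y\in\mathcal P_i$, let $\hat y$ be a nearest plan among those of the guilds of type $i$. For all $p'$ near $p$,
\begin{equation}\label{eq:sharp}
p'\cdot(\hat y-y)\geqslant\kappa|\hat y-y| .
\end{equation}
It suffices to check this at $p'=p$. If $\hat y$ is a nearest point of $\mathcal Q_i$, it is Axiom \ref{ax}(iii). Otherwise put $\lambda=\dist(y,\mathcal Q_i)$. The left side is then at least $\max\{\kappa\lambda,\kappa-|p|\lambda\}$, while $|\hat y-y|\leqslant C+\lambda$, and \eqref{eq:sharp} follows.

We also record the following fact.
\begin{quote}
$(*)$ If a sequence of feasible allocations gives every agent of type $i$ utility at least $u_i(x_i)-o(1)$, then its profiles converge to $x$.
\end{quote}
Indeed, a limit profile $x'$ has $u_i(x_i')\geqslant u_i(x_i)$ and $\sum p\cdot x_i'\leqslant\sum w_i$, and $x_i$ is the unique expenditure minimiser.

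\subsection{A price test}

For small $\pi\in\Pi$ put $U_i(\tau)=u_i((1-\tau)x_i^\pi)$.

\begin{lemma}\label{lem:test}
Let $\pi,\zeta\in\Pi$ and $\tau\geqslant0$ be small. Suppose that a coalition with $q_i\leqslant n$ members of type $i$ can give each member more than $U_i(\tau)$. Then $h=(q_i-q_1)_{i\geqslant2}$ satisfies
\begin{equation}\label{eq:test}
(\zeta-\pi)\cdot Th-\tfrac n2\,\zeta\cdot M\zeta<C\Big(|h||\zeta||\pi|+n\tau+n|\zeta|^2(|\zeta|+|\pi|)\Big).
\end{equation}
\end{lemma}

\begin{proof}
At the prices $p''=p^\pi-\zeta$ we have $D^\top p''=0$, so $I_i(p'')=p''\cdot\bar z_i$. Put $F_i=E_i(p'',U_i(\tau))-I_i(p'')$. Valuing the coalition's allocation at $p''$ gives $\sum_iq_iF_i<0$. By Taylor's theorem,
\[
F_i=-\pi\cdot t_i+\zeta\cdot(\bar z_i-x_i^\pi)-\tfrac12\zeta\cdot M_i\zeta+O\big(\tau+|\zeta|^2(|\zeta|+|\pi|)\big).
\]
Each of the first two terms sums to zero over $i$, since $\sum t_i=-Ds$ and $\sum(\bar z_i-x_i^\pi)=-Ds^\pi$. In these terms we may therefore replace $q_i$ by $q_i-q_1$. Now use $\bar z_i-x_i^\pi=t_i+O(|\pi|)$ and $q_i\leqslant n$.
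\end{proof}

\subsection{The location of Structured Core allocations}\label{app:loc}

Let $n\to\infty$ through $\N^S$, and take corresponding allocations. By Lemma \ref{lem:basic}, their profiles tend to $x$ and their lowest utilities tend to $u_i(x_i)$. Replace each by an allocation $(f,g)$ that maximises total utility over the compact set of feasible allocations in which nobody is worse off. The new allocations are Pareto optimal and lie in the Structured Core. By $(*)$ their profiles still tend to $x$.

For large $n$ all bundles are interior. Hence $\sum f=\sum g$, and there is a common supporting price $p'$ with $p'_\ell=1$. Write $f(a)=\xi_i(p',w_a)$. The bundle of type $1$ that is cheapest at $p$ costs at most $w_1+o(1)$ and yields at least $u_1(x_1)-o(1)$. It therefore tends to $x_1$, so $p'\to p$.

Let $w_i'$ be the mean of $w_a$ in type $i$, and put
\[
x_i'=\xi_i(p',w_i'),\qquad\sigma=\sum_a|w_a-w_i'| .
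\]
We have $w_i'\to w_i$ and $w_a\geqslant w_i-o(1)$ uniformly. Thus $\sigma=o(n)$, and the incomes of the poorer half of each type converge uniformly. Also,
\begin{equation}\label{eq:lip}
|f(a)-x_i'|\leqslant C|w_a-w_i'| .
\end{equation}
For $w_a$ near $w_i$ this follows from smoothness, and otherwise from $|f(a)|\leqslant Cw_a$.

For large $n$ every agent uses a guild plan. To see this, note that $\sum_a(w_i-p\cdot g(a))=o(n)$. By \eqref{eq:sharp}, each $W=\hat g(a)-g(a)$ has $|W|=o(n)$ and $p'\cdot W\geqslant\kappa|W|$. If $W\neq0$, change the plan of agent $a$ and share $W$ among the poorer half. By \eqref{eq:share} this is a Pareto improvement, which is impossible.

Describe a coalition using guild plans by $v=(q,c)\in\Z^m\times\Z^r$, where $q$ counts the members of each type and $c$ those of each non-base guild. Define the linear maps
\[
Zv=\sum_iq_it_i+Dc,\qquad Z'v=\sum_iq_i(\bar z_i-x_i')+Dc,\qquad\phi(v)=p'\cdot Z'v .
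\]
The whole population is $v^n=(n\one,c^n)$. Since $D$ is injective, $s'=c^n/n\to s$. Since $Z'v^n=\sum_a(f(a)-x_i')$, we have
\begin{equation}\label{eq:grand}
\phi(v^n)=0,\qquad|Z'v^n|\leqslant C\sigma .
\end{equation}

Fill a coalition $v$ with the poorest agents of each type. Let $W$ be its output less its members' present consumption. Then
\begin{equation}\label{eq:poor}
|W-Z'v|\leqslant C\sigma,\qquad p'\cdot W\geqslant\phi(v)+\tfrac12\sigma\min_i\min\{q_i/n,\,1-q_i/n\}.
\end{equation}
The first bound follows from \eqref{eq:lip}. For the second, order a type by income. The partial sums of $w_i'-w_a$ form a concave sequence that vanishes at both ends, and its maximum is half of that type's contribution to $\sigma$.

Put $H=n/\log n$ and
\begin{align*}
\mathcal B(\lambda)&=\{v\in\R^K\mid|v|\leqslant H,\ |Zv|\leqslant\lambda\},\\
\mathcal B_0(\lambda)&=\{(q,c)\in\R\times\R^r\mid|q|\leqslant H,\ |c-qc^n/n|\leqslant\lambda\}.
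\end{align*}
Say that such a body \emph{spans} if its integer points span the ambient space. Let $\lambda_0=\lambda_0(n,c^n)$ be the least $\lambda\geqslant n^{-1/r}$ for which $\mathcal B_0(\lambda)$ spans. The unit vectors show that $\lambda_0\leqslant C$.

\begin{lemma}\label{lem:loc}
Suppose that $0<\lambda=\lambda(n)\leqslant\sqrt n$ and that $\mathcal B(\lambda)$ spans. Then for large $n\in\N^S$ we have $|c^n-ns|\leqslant C\lambda$ and $\sigma\leqslant C\lambda^2/n$. Moreover, there is $\pi\in\Pi$ with $|\pi|\leqslant C\lambda/n$ and
\begin{equation}\label{eq:loc}
|\phi-\pi^\top Z|+|s'-s-J\pi|\leqslant C(\lambda_0+\lambda^2/H)/n .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Rounding.} Let $\mathcal B$ be a symmetric convex body of diameter $o(n)$ in a subspace of $\R^K$ containing $v^n$. Suppose that its integer points span that subspace, and put $\Lambda=\sup_{\mathcal B}|Z'v|$. We claim that
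\begin{equation}\label{eq:round}
\sup_{\mathcal B}\phi+\kappa\sigma\leqslant C\Lambda^2/n .
\end{equation}
For $y\in\mathcal B$, expand $v^n/4+y$ in a basis of integer points of $\mathcal B$. Round each coefficient in a direction that does not decrease $\phi$. By \eqref{eq:grand}, the resulting integer vector $v$ has $\phi(v)\geqslant\phi(y)$ and $|Z'v|\leqslant C(\Lambda+\sigma)$. It describes a coalition, because $v=\frac n4(\one,s)+o(n)$ and all guild shares are positive. This coalition cannot improve, so \eqref{eq:share} and \eqref{eq:poor} give $\phi(y)+\sigma/10\leqslant C(\Lambda+\sigma)^2/n$. As $\sigma=o(n)$, the claim follows.

\emph{The first two bounds.} Put $\Delta=|(p',w',s')-(p,w,s)|$, which tends to zero. The first block of $G(p',w',s')$ lists the values of $\phi$ at the one-person coalitions. The second block is $-[Z'v^n/n]_{-\ell}$. By regularity,
\[
\Delta\leqslant C(|\phi|+\sigma/n).
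\]
Let $\lambda^*=\lambda+H\Delta$. The body $\mathcal B(\lambda^*)$ spans and contains a ball of radius $\kappa\lambda^*$ about $0$. It has $\Lambda\leqslant C\lambda^*$, because $|Z'-Z|\leqslant C\Delta$. Thus \eqref{eq:round} gives $|\phi|\leqslant C\lambda^*/n$ and $\sigma\leqslant C(\lambda^*)^2/n$. It follows that $\Delta\leqslant C\lambda/n+C\Delta/\log n$. Hence $\Delta\leqslant C\lambda/n$ and $\lambda^*\leqslant C\lambda$, which proves both bounds.

\emph{The transfer.} The same body contains the ball of radius $H$ in $\ker Z$. By \eqref{eq:round}, the restriction of $\phi$ to $\ker Z$ has norm at most $C\lambda^2/(nH)$. So
\[
\phi=\pi_1^\top Z+O\big(\lambda^2/(nH)\big)\quad\text{for some }\pi_1\in p^\perp\text{ with }|\pi_1|\leqslant C\lambda/n .
\]
Next embed $\mathcal B_0(\lambda_0)$ in $\R^K$ by $(q,c)\mapsto(q\one,c)$. By \eqref{eq:grand} it has $\Lambda\leqslant C(\lambda_0+\sigma)$. Since $\phi(0,c)=p'\cdot Dc$, \eqref{eq:round} gives
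\[
\lambda_0|D^\top p'|+\kappa\sigma\leqslant C(\lambda_0+\sigma)^2/n,
\]
and so $|D^\top p'|\leqslant C\lambda_0/n$. Therefore $|D^\top\pi_1|\leqslant C(\lambda_0+\lambda^2/H)/n$. The projection $\pi$ of $\pi_1$ on $\Pi$ thus satisfies the stated bound on $\phi-\pi^\top Z$. Finally, the local inverse of $G$ is smooth, so
\[
|s'-s-J\pi|\leqslant|s'-s^\pi|+C|\pi|^2\leqslant C\big(|\phi-\pi^\top Z|+\sigma/n+|\pi|^2\big).
\]
This proves \eqref{eq:loc}.
\end{proof}

\section{Proof of Theorem \ref{thm:window}}\label{app:window}

Put $L_h=(\zeta_h\cdot M\zeta_h)^{1/2}$. Then $\zeta_h\cdot Th=L_h^2$ and $\kappa|h|\leqslant L_h\leqslant C|h|$.

\subsection{Proof of Theorem \ref{thm:window}(a)}

As $\Omega$ is symmetric, there are $c\in\Z^r$ and $\hat\pi\in(1-\eta)\mathcal V$ with $c-ns=J\hat\pi$. Since $J$ is onto, the implicit function theorem gives $\pi=\hat\pi/n+O(n^{-2})$ with $s^\pi=c/n$. The equilibrium with these transfers is a feasible allocation of $\E_n$. Suppose that a coalition improves upon it, and apply Lemma \ref{lem:test} with $\tau=0$. The choice $\zeta=0$ shows that $h\neq0$.

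Since $\mathcal V$ is bounded, there is a constant $R$ with $\hat\pi\cdot Th\leqslant RL_h/4$ for all $h$. Take $\zeta=\hat\zeta/n$, where $\hat\zeta=\min\{1,R/L_h\}\zeta_h$ is bounded uniformly in $h$. Multiplying \eqref{eq:test} by $n$ gives
\[
(\hat\zeta-\hat\pi)\cdot Th-\tfrac12\hat\zeta\cdot M\hat\zeta<C|h|/n .
\]
The left side is at least $\eta L_h^2/2$ if $L_h\leqslant R$, and at least $RL_h/4$ if $L_h>R$. In both cases it is at least $\kappa|h|$, with $\kappa$ depending on $\eta$. This is a contradiction for large $n$. \qed

\subsection{Proof of Theorem \ref{thm:window}(b)}

By Weyl's theorem \citep[Chapter IV]{Cassels57}, rational independence implies that the multiples of $s$ are equidistributed in $\R^r/\Z^r$. The injective homomorphism $(q,c)\mapsto c-qs$ from $\Z^{1+r}$ to $\R^r$ therefore has dense image. A dense subgroup of $\R^r$ is generated by its elements in any ball about $0$. So for each $\delta>0$ there is a finite spanning set of integer points with $|c-qs|<\delta$. Since $s'\to s$, it follows that $\lambda_0\to0$.

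Apply Lemma \ref{lem:loc} with a constant $\lambda$ so large that $\mathcal B(\lambda)$ contains the unit vectors. Then $\sigma=O(1/n)$, and every sequence in $\N^S$ tending to infinity has a subsequence along which
\[
n\pi\to\hat\pi\in\Pi,\qquad n\phi\to\hat\pi^\top Z,\qquad c^n-ns\to J\hat\pi .
\]
The set $\Omega$ lies in the interior of $(1+\eta)\Omega$. It is therefore enough to prove that $\hat\pi\in\mathcal V$.

If not, there are $h$ and $\theta\in(0,1)$ with $\hat\pi\cdot Th>L_h^2/(2\theta)$. The vector $Th-M\zeta_h$ lies in $p^\perp$ and is orthogonal to $\Pi$, so it equals $Db$ for some $b$. By equidistribution, choose integers $q=\theta n+o(n)$ and vectors $c\in\Z^r$ with $c-qs\to\theta J\hat\pi-b$. Then $c-qs'\to-b$. Fill the coalition
\[
v=\big(q\one+(0,h),\,c\big)=\tfrac qn\,v^n+\big((0,h),\,c-qs'\big)
\]
with the poorest agents of each type. By \eqref{eq:grand} and \eqref{eq:poor},
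\[
W\to M\zeta_h,\qquad n\,p'\cdot W\geqslant\hat\pi\cdot Th+o(1).
\]
Give each member the compensated demand $\nabla_pE_i(p'',u_i(f(a)))$ at the prices $p''=p'-\zeta_h/q$. This leaves all utilities unchanged. All incomes converge uniformly because $\sigma\to0$. Taylor's theorem therefore shows that total consumption changes by $M\zeta_h+o(1)$, and that its value at $p'$ rises by $(L_h^2/(2\theta)+o(1))/n$.

The remaining surplus $W'$ thus has $W'\to0$ and $p'\cdot W'\geqslant\kappa/n$. Hence $p''\cdot W'\geqslant\kappa/(2n)$ for large $n$. By \eqref{eq:share} at the prices $p''$, the coalition improves using specialised plans, a contradiction.

The statement on density follows from both inclusions and Weyl's theorem on letting $\eta\to0$. The volume is positive because $J$ is onto. \qed

\section{Proof of Theorem \ref{thm:count}}\label{app:count}

\subsection{Generic technologies}

\begin{lemma}\label{lem:generic}
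\begin{enumerate}
\item[(a)] Fix a set of guilds and a null set of parameters $(p,w,D,T,s)$, where the columns of $D$ and $T$ range over $p^\perp$. Almost no technology has an equilibrium with these guilds and with parameters in that set.
\item[(b)] For almost every technology, all equilibria are regular.
\item[(c)] At a regular equilibrium, $V=J\Pi$ depends only on $(p,w,D,T)$. For almost all parameters its dimension is $j=\min\{r,d,\rho\}$.
\item[(d)] Each $K$ with $\max\{m,\ell\}\leqslant K\leqslant m+\ell-1$ occurs on a nonempty open set of technologies.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The parameter space has dimension $(\ell-1)+m+(\ell-1)(r+m-1)+r=\ell K$. The formulas $t_1=-\sum_{i\geqslant2}t_i-Ds$ and $\bar z_i=\xi_i(p,w_i)+t_i$, together with $D$, recover the $K$ guild plans. This is a smooth map into $\R^{\ell K}$, so it takes null sets to null sets.

(b) There are finitely many possible sets of guilds. By (a), zero shares may be disregarded. The derivative of $G$ with respect to the technology is onto. Indeed, the last coordinates of the guild plans move the first block freely without changing the second, and a common translation of the plans of type $1$ moves the second block freely. The transversality theorem now gives (b).

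(c) Put $\pi'=\dot p-\pi$ in \eqref{eq:lin}. Then $\dot s\in V$ if and only if $D\dot s=-M\dot p+YT^\top\pi'$ for some $\dot p,\pi'\in\Pi$. Inverting $M$ on $p^\perp$, we obtain
\[
V=(D^\top M^{-1}D)^{-1}D^\top M^{-1}Y\,T^\top\Pi .
\]
The matrices $M$ and $Y$ depend only on $(p,w)$. For almost every $D$, the matrix $D^\top M^{-1}Y$ has rank $\min\{r,\rho\}$. As $T$ varies, the restriction of $T^\top$ ranges over all linear maps $\Pi\to\R^{m-1}$. For almost every $T$ the composite therefore has rank $j$.

(d) Choose $K$ pairs $(i,k)$ covering all types and goods, and give them positive shares. Put $X=\sum_i\xi_i(e,1)$ and
\[
z_i^k=\theta_{ik}\,\frac Xm+\frac{L}{\sum_{i'}s_{i'k}}\Big(e_k-\frac e\ell\Big),
\]
where $\theta_{ik}=1$ on the chosen pairs and $\theta_{ik}=\frac12$ elsewhere. For large $L$ the sign conditions hold strictly. Averaging over $k$ with weights proportional to $\sum_{i'}s_{i'k}$ gives a positive vector. The prices $e$ form an equilibrium with the chosen guilds.

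Now perturb the parameters in (a) so that $D$ is injective and the bilinear form of $M-YT^\top$ on $\Pi$ is nondegenerate. This is possible because its determinant is a polynomial in $T$ that is nonzero at $T=0$. By \eqref{eq:lin} the perturbed equilibrium is regular, so it persists on an open set of technologies.
\end{proof}

\subsection{Stable sizes from rational approximations}

Let $P$ be the orthogonal projection on $\Pi$. Let $\omega(N)$ be the minimum of $1$ and of all $|PTh|$ with $h\in\Z^{m-1}$ and $0<\max_i|h_i|\leqslant N$.

\begin{lemma}\label{lem:record}
At a regular equilibrium with $r\geqslant1$ there is $\kappa_0>0$ with the following property for all large $N$. Suppose that $\pi\in\Pi$, $\epsilon\geqslant0$ and $|\pi|+\epsilon<\kappa_0\omega(N)/N$. Suppose also that $|c/q-s^\pi|\leqslant\epsilon$ for some $c\in\Z^r$ and $1\leqslant q\leqslant N$. Then there are $n\in\N\cap(N/2,N]$ and $c'\in\Z^r$ with $|c'/n-s^\pi|\leqslant C\epsilon$.
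\end{lemma}

\begin{proof}
Let $\tau(n)$ be the least $\tau\leqslant1$ for which a feasible allocation of $\E_n$ gives everybody at least $U_i(\tau)$. Valuation at $p^\pi$ rules out $\tau<0$, and compactness shows that the minimum is attained.

In $\E_q$, use the guild sizes $c$ and give type $i$ the bundle $x_i^\pi+D(c/q-s^\pi)/m$. The added vector is orthogonal to $p^\pi$, so $\tau(q)\leqslant C\epsilon^2$. Let $n$ be the largest minimiser of $\tau(\cdot)$ on $\{1,\dots,N\}$. Since $\tau(2n)\leqslant\tau(n)$, we have $n>N/2$. Take an allocation $(f,g)$ that attains $\tau=\tau(n)\leqslant C\epsilon^2$.

An improving coalition with $h=0$ would contradict the minimality of $\tau(n)$. For one with $h\neq0$, apply Lemma \ref{lem:test} with $\zeta=\lambda PTh/|PTh|$, where $\lambda=2\kappa_0\omega(N)/N$. This yields $\lambda\omega(N)/2<CN\lambda^2$, which is false for small $\kappa_0$. Thus $(f,g)$ is in the Core, and $n\in\N$ by $(*)$.

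Put $y=\frac1n\sum_ag(a)$. For every $p''\gg0$ we have $p''\cdot y\geqslant\sum_iE_i(p'',U_i(\tau))$. Taking $p''=p^\pi$ and using \eqref{eq:sharp} gives $\frac1n\sum_a|\hat g(a)-g(a)|\leqslant C\tau$. Hence
\[
y=\sum_ix_i^\pi+b+O(\tau),\qquad b=D(c'/n-s^\pi),
\]
where $c'$ counts the non-base plans among the $\hat g(a)$. The vector $b$ is bounded and orthogonal to $p^\pi$. Taking $p''=p^\pi-\theta b$ with a small fixed $\theta>0$ gives $\theta|b|^2\leqslant C\theta^2|b|^2+C\tau$. Therefore $|b|\leqslant C\epsilon$, and the lemma follows because $D$ is injective.
\end{proof}

\subsection{Three metric estimates}

We use the following classical theorems. The first two are in \citet[Chapters I and VII]{Cassels57}, and the third is in \citet[Chapter VIII]{Cassels59}.
\begin{description}
\item[Dirichlet:] For all $y\in\R^r$ and $N\geqslant1$, some $1\leqslant q\leqslant N$ has $\|qy\|\leqslant C_rN^{-1/r}$.
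\item[Khintchine:] For almost every $s\in\R^r$, $\liminf_{N\to\infty}N^{1/r}\|Ns\|=0$.
\item[Mahler:] If a symmetric convex body does not span, there is a nonzero integer vector $b$ with $|b\cdot v|\leqslant C$ on the body. Here $C$ depends only on the dimension.
\end{description}

Fix a set of guilds with $K\geqslant\ell$ and $r\geqslant1$, and fix $(p,w,D)$ with $D$ injective. Independently, draw $s$ uniformly from $[0,1]^r$ and each column of $T$ uniformly from an arbitrary cube in $p^\perp$. By Fubini's theorem and Lemma \ref{lem:generic}, any Borel property that holds almost surely may be assumed at every equilibrium of almost every technology. Countably many values of the exponents $\gamma$ and $\delta$ below suffice.

Put $\nu=K-\ell=m-1-d$. When $r\nu\leqslant d$, put $\alpha=\nu/d\leqslant1/r$. If $d=0$, this case forces $m=1$, and we put $\alpha=0$. Thus $\beta=j(1/r-\alpha)$.

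\begin{lemma}\label{lem:metric}
\begin{enumerate}
\item[(a)] Let $\gamma>0$ satisfy $d\gamma+\max\{r\gamma-1,0\}<\nu$. Almost surely, $\mathcal B(n^{-\gamma})$ spans for all large $n$.
\item[(b)] Let $r\nu\leqslant d$ and $\delta>0$. Almost surely, $\omega(N)\geqslant N^{-\alpha-\delta}$ for all large powers $N$ of two, and $\liminf\|Ns\|/\omega(N)=0$ as $N\to\infty$ through the integers.
\item[(c)] The average of $\lambda_0(n,c)^r$ over $c\in\{0,\dots,n-1\}^r$ is at most $n^{-1+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $L=n^\gamma$. The support function of $\mathcal B(1/L)$ at $b$ is $\min_{\pi\in p^\perp}(|\pi|/L+H|b-Z^\top\pi|)$. If this body does not span, Mahler's theorem therefore gives a nonzero integer vector $b=Z^\top\pi+O(1/H)$ with $\kappa\leqslant|\pi|\leqslant CL$.

Let $b'$ consist of the last $r$ coordinates of $b$. Move $\pi$ by $O(1/H)$ so that $D^\top\pi=b'$ and $P\pi$ lies on a fixed grid of mesh $1/H$. For each $b'$ there are at most $C(LH)^d$ such vectors $\pi$, and $|b'|\leqslant CL$. Reading off coordinates $2,\dots,m$ of $b$, and using $Z(\one,s)=0$, we get
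\[
\|T^\top\pi\|\leqslant C/H,\qquad\|b'\cdot s\|\leqslant C/H .
\]
For fixed $\pi$ these events are independent. The first has probability at most $CH^{-(m-1)}$. The second has probability at most $C/H$ if $b'\neq0$. Hence the body fails to span with probability at most $C(1+L^r/H)L^dH^{-\nu}$. This is summable over powers of two. Applying the Borel--Cantelli lemma with a slightly larger $\gamma$ covers the intermediate $n$ as well.

(b) If $m=1$, then $\omega=1$ and Khintchine's theorem suffices. Otherwise $d\geqslant1$. For fixed $h$, the probability that $|PTh|<\lambda$ is at most $C(\lambda/|h|)^d$. For $\lambda\leqslant1$, summing over $h$ gives
\[
\Pr\big(\omega(N)<\lambda\big)\leqslant C\lambda^d\sum_{q\leqslant N}q^{\nu-1}.
\]
The first assertion follows from the Borel--Cantelli lemma. For the second, fix $s$ as in Khintchine's theorem and choose $N_k\to\infty$ with $\|N_ks\|\leqslant4^{-k}N_k^{-1/r}$. Since $\nu\leqslant d/r$, the probability that $\omega(N_k)<2^{-k}N_k^{-1/r}$ is at most $C2^{-kd}$. Apply the Borel--Cantelli lemma again.

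(c) Suppose that $\lambda_0(n,c)>\lambda\geqslant n^{-1/r}$. For large $n$, Mahler's theorem gives $b\in\Z^r$ with $0<|b|\leqslant C/\lambda$ and $\|b\cdot c/n\|\leqslant C/H$. As $c$ varies, $b\cdot c$ is uniform on the multiples of $\gcd(b,n)$ modulo $n$. For fixed $b$, the proportion of such $c$ is thus at most $C/H+\gcd(b,n)/n$. Moreover,
\[
\sum_{0<|b|\leqslant L}\gcd(b,n)\leqslant\sum_{q\mid n}q\,(3L/q)^r\leqslant L^rn^{o(1)},
\]
since $n$ has $n^{o(1)}$ divisors. So the proportion of $c$ with $\lambda_0>\lambda$ is at most $\lambda^{-r}n^{-1+o(1)}$. Integrating this bound against $r\lambda^{r-1}$ over $[n^{-1/r},C]$ proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}(a)}

\paragraph{The upper bound.}
Take a small $\delta>0$ and put $\lambda=n^{-\alpha+\delta}$. The body $\mathcal B(\lambda)$ spans for large $n$. For $\alpha>0$ this is Lemma \ref{lem:metric}(a), and for $\alpha=0$ the body contains the unit vectors. By Lemma \ref{lem:loc} and $\lambda_0\geqslant1/n$, every large $n\in\N^S$ admits $c\in\{0,\dots,n-1\}^r$ with
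\begin{equation}\label{eq:event}
|c-ns|\leqslant n^{-\alpha+2\delta},\qquad\dist(c-ns,V)\leqslant n^{3\delta}\lambda_0(n,c).
\end{equation}
These conditions do not involve the production sets, and $V$ does not depend on $s$. Given $T$, the measure of the set of $s$ for which some $c$ satisfies \eqref{eq:event} is therefore at most
\[
Cn^{-r}\sum_c\big(n^{-\alpha+2\delta}\big)^j\big(n^{3\delta}\lambda_0(n,c)\big)^{r-j}\leqslant n^{\beta-1+3r\delta+o(1)} .
\]
Here we used Lemma \ref{lem:metric}(c) and Jensen's inequality. The sum of $n^{-\beta-4r\delta}$ over all $n$ satisfying \eqref{eq:event} thus has finite expectation. Almost surely there are $O(N^{\beta+4r\delta})$ such $n$ up to $N$.

\paragraph{The lower bound.}
By Lemma \ref{lem:metric}(b), for infinitely many $N$ we may apply Lemma \ref{lem:record} with $\pi=0$, $q=N$ and $\epsilon=\|Ns\|/N$. Hence $\N$ is infinite, which settles the case $\beta=0$.

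Let $\beta>0$ and $0<4\delta<1/r-\alpha$, and let $N$ run through the powers of two. Choose an orthonormal basis of $V$ as a Borel function of $(p,w,D,T)$. In the corresponding grid of mesh $N^{-1-1/r+2\delta}$, consider the points $y$ with $|y|\leqslant N^{-1-\alpha-2\delta}$. There are at least $\kappa N^{\beta-4j\delta}$ of them.

Call $y$ \emph{bad} if $\|q(s+y)\|\leqslant C_rN^{-1/r}$ for some $1\leqslant q\leqslant N^{1-\delta}$. Given $T$, this has probability at most $CN^{-\delta}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely at most half of the points are bad for all large $N$.

If $y$ is not bad, Dirichlet's theorem gives $q\leqslant N$ and $c\in\Z^r$ with $|c/q-s-y|\leqslant CN^{-1-1/r+\delta}$. Choose $\pi\in\Pi$ with $J\pi=y$ and $|\pi|\leqslant C|y|$, so that $s^\pi=s+y+O(N^{-2})$. Since $\omega(N)\geqslant N^{-\alpha-\delta}$, Lemma \ref{lem:record} applies. It gives $n\in\N\cap(N/2,N]$ and $c'\in\Z^r$ with
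\[
|c'/n-s-y|\leqslant CN^{-1-1/r+\delta}.
\]
This error is of smaller order than the mesh, so different points $y$ give different vectors $c'/n$. Also $|c'-ns|=o(1)$, so $n$ determines $c'$. Different points therefore give different stable sizes, and $\N$ has at least $\kappa N^{\beta-4j\delta}$ elements up to $N$. By monotonicity the bound extends from powers of two to all large $N$. Letting $\delta\to0$ in both bounds completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:count}(b)}

If $r\nu>d$, then Lemma \ref{lem:metric}(a) applies with some $\gamma>1/r$. Choose $\gamma'\in(1/r,\gamma)$. By Lemma \ref{lem:loc}, every large $n\in\N^S$ satisfies $\|ns\|\leqslant n^{-\gamma'}$. Since $\sum_nn^{-r\gamma'}<\infty$, almost surely only finitely many $n$ do so. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:robust}]
The compactness argument in Lemma \ref{lem:basic}(b) is uniform over technologies near that of the example. Their equilibria are therefore close to its unique equilibrium and have the same guilds. By the implicit function theorem, each nearby technology has exactly one equilibrium. That equilibrium is regular, and its window varies continuously.

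The window of the example has length greater than one. So on a nonempty open set of nearby technologies, with small positive inputs, we have $(1-\eta)\Omega+\Z=\R$ for some $\eta>0$. Theorem \ref{thm:window}(a) gives the first assertion. By Lemma \ref{lem:generic}(a), $s$ is irrational for almost all of these technologies, which gives the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:density}]
If $K=m$, all sizes are stable. Otherwise Theorem \ref{thm:count} gives density zero except in case (a) with $\beta=1$. Since $\rho\leqslant m-1$, this exception occurs exactly when $K=\ell$ and $\rho\geqslant r=\ell-m$. In that case Lemma \ref{lem:generic} shows that, for almost every technology, $J$ is onto and $1,s_1,\dots,s_r$ are rationally independent. Theorem \ref{thm:window}(b) then applies.
\end{proof}

\end{document}
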